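# The cost of optimal mean-time path planning: one dimension per ocean forecast under the Strong Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $n$ forecasts of an unsteady planar current, an underwater vehicle seeks the path of least mean travel time. Valyou, Brandman and Lee proposed to compute it from $n+1$ Hamilton-Jacobi equations in the plane. We determine the worst-case cost of this problem. The currents are 1-Lipschitz and at most $\kappa<1$ times as fast as the vehicle, and the target is at distance $L$. A computed path is compared with the best path of a vehicle that is slower by a small fixed tolerance. Put $\rho_k=\frac kn+(1-\frac kn)\frac{1+\kappa}{1-\kappa}$. For fixed $1\le k\le n$, the approximation factor $\rho_k$ is attained in $O(L^{k+1})$ operations, and no smaller exponent attains any factor below $\rho_{k-1}$. The lower bound is unconditional for $k\le2$ and assumes the Strong Exponential Time Hypothesis for $k\ge3$. When $n$ is part of the input, any constant factor below the straight line's guarantee $\rho_0$ is NP-hard. We also give a smooth two-member ensemble for which a classical solution of the planar system loses a factor arbitrarily close to $\rho_0$, and a smooth four-member ensemble for which the system has two classical solutions on a disc.

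## 1 Introduction

The range of an unmanned underwater vehicle (UUV) depends on how well its route exploits the ocean current. Forecasts of the current disagree, so it is natural to choose one path that is fastest on average over an ensemble of forecasts. How much computation does such a path require?

For a single forecast the answer is classical. Arriving early is never harmful, so the earliest arrival time solves a static Hamilton-Jacobi equation in the plane, even when the current is unsteady [2]. Equations of this kind are solved by marching or fast sweeping [3, 4].

Valyou, Brandman and Lee [1] extended this approach to $n$ forecasts. They coupled one equation for the mean time to $n$ transport equations for the individual times, all posed in the plane. If their system gave the optimum, each new forecast would add only one more planar equation. They left open the existence and uniqueness of its viscosity solutions.

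For steady currents the mean time is additive along a path, and their system is a weighted-sum method of the type studied by Mitchell and Sastry [5]. For unsteady currents there are reasons for caution. On random time-dependent networks, Bellman's principle fails for expected travel time [6, 7], and finding the best fixed path is NP-hard [8]. Ensemble flight planning has been treated by direct optimal control [9]. Kumar and Vladimirsky [10] solve multicriteria control problems globally by adding one state variable per extra criterion. Reif and Sun [11] proved hardness for a single piecewise constant flow in three dimensions. To our knowledge, it was not known whether extra state variables are needed for smooth planar currents, or what accuracy is possible without them.

This paper makes two contributions. First, we find the optimal exponent of the cost for every approximation factor (Theorem 1). The lower bounds beyond $L^3$ assume the Strong Exponential Time Hypothesis (SETH). Under that hypothesis the full problem has exponent $n+1$. A method with a smaller exponent has no better guarantee than discarding forecasts until the rest can be handled exactly. For large ensembles, no polynomial-time method improves on the guarantee of the straight line unless P = NP (Theorem 2). These lower bounds hold for smooth incompressible currents, and they survive a small fixed error in the vehicle's speed. Second, we show that the system of [1] need not give the optimum, and that its classical solutions need not be unique (Theorem 3).

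Our reduction stores parts of a truth assignment in several counters. This idea comes from SETH lower bounds for automata, multicriteria paths and scheduling [12, 13, 14]. The new task is to make a smooth flow operate such counters against every continuous path, and to use the vehicle's position as two further counters. The non-uniqueness example adapts the mode-switching method of Cohen and Pliś [15]. Non-uniqueness for a related stochastic time-inconsistent equation appears in [16].

Section 2 describes the model and states the results. Section 3 gives the algorithm. Section 4 constructs the hard ensembles, and Section 5 gives the two examples for the planar system. Section 6 concludes.

## 2 Governing System and Main Results

### 2.1 Transport Model and Mean Reachability Time

The vehicle's speed through the water is normalized to 1. Fix a rational $\kappa\in(0,1)$. An *ensemble* consists of currents $\mathbf v_i:\mathbb R^2\times\mathbb R\to\mathbb R^2$ and probabilities $p_i>0$, $i=1,\dots,n$, with $\sum p_i=1$ and
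$$|\mathbf v_i|\le\kappa,\qquad |\mathbf v_i(\mathbf x,t)-\mathbf v_i(\mathbf x',t')|\le|\mathbf x-\mathbf x'|+|t-t'|. \tag{1}$$
The start is $\mathbf x_S=0$ and the target is $\mathbf x_E=(L,0)$, where $L$ is a positive integer. Thus $L$ measures the mission in units of the finest scale of the forecasts. The dilation $\mathbf v(\mathbf x/R,t/R)$ divides Lipschitz constants by $R$ and multiplies lengths and times by $R$.

A vehicle of speed $s>\kappa$ in a constant current $\mathbf w$ covers the displacement $\xi$ in time
$$F_s(\mathbf w,\xi)=\min\{t\ge0:|\xi-t\mathbf w|\le st\}.$$
This function is convex and positively homogeneous in $\xi$. Along a Lipschitz path $\gamma$ from $\mathbf x_S$, member $i$ has the *clock*
$$\dot t_i=F_s(\mathbf v_i(\gamma,t_i),\dot\gamma),\qquad t_i(0)=0. \tag{2}$$
Let $T_i^s(\gamma)$ be its final value. As in [1], put
$$\bar T^s(\gamma)=\sum_ip_iT_i^s(\gamma),\qquad u^s(\mathbf x)=\inf\{\bar T^s(\gamma):\gamma\text{ ends at }\mathbf x\}.$$

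Write $\alpha=1/(1+\kappa)$, $\beta=1/(1-\kappa)$ and $c=2\beta$. Throughout, $0<\delta\le(1-\kappa)/2$ and $|s-1|\le\delta$. We use four elementary facts.

* **(F1)** $|\xi|/2\le|\xi|/(s+\kappa)\le F_s(\mathbf w,\xi)\le|\xi|/(s-\kappa)\le c|\xi|$.
* **(F2)** $F_{s'}(\mathbf w',\xi)\le F_s(\mathbf w,\xi)$ if $|\mathbf w-\mathbf w'|\le s'-s$.
* **(F3)** $|F_s(\mathbf w,\xi)-F_s(\mathbf w',\xi)|\le c^2|\xi||\mathbf w-\mathbf w'|$.
* **(F4)** Entering a given piece of path earlier never makes the vehicle leave it later.

For (F3), put $t=F_s(\mathbf w,\xi)$, note that $F_s(\mathbf w',\xi+t(\mathbf w'-\mathbf w))\le t$, and use subadditivity. Fact (F4) is the comparison principle for (2).

### 2.2 The Cost of Planning

A *planner* is a deterministic algorithm that receives $L$ and the probabilities, may evaluate the currents, and returns a polygonal path $\gamma$ to $\mathbf x_E$. Numbers have $O(\log nL)$ bits. The *cost* is the worst-case number of evaluations and word operations over missions of length at most $L$. The planner has *guarantee $\rho$ at tolerance $\delta$* if it always achieves
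$$\bar T^1(\gamma)\le\rho\,u^{1-\delta}(\mathbf x_E). \tag{3}$$

For each ensemble, $u^{1-\delta}$ decreases to $u^1$ as $\delta\to0$. The tolerance is included because (2) can amplify errors exponentially in $L$, even for one forecast. With $\delta$ fixed, a lower bound cannot rest on this sensitivity.

Define
$$\rho_0=\frac\beta\alpha=\frac{1+\kappa}{1-\kappa},\qquad \rho_k=\frac kn+\Big(1-\frac kn\Big)\rho_0 .$$
Then $\rho_n=1$, and the straight line has guarantee $\rho_0$ by (F1). SETH [17] asserts that for every $\epsilon>0$ there is a $q$ such that $q$-SAT on $N$ variables cannot be decided in time $O(2^{(1-\epsilon)N})$.

**Theorem 1.** *Fix $\kappa$ and integers $1\le k\le n$.*

*(a) For every fixed tolerance there is a planner with guarantee $\rho_k$ and cost $O(L^{k+1})$.*

*(b) Let $\rho<\rho_{k-1}$, and consider planners with guarantee $\rho$ at a sufficiently small fixed tolerance. If $k\le2$, each has cost $\Omega(L^{k+1})$. For every $k$, assuming SETH, none has cost $O(L^{k'})$ with a real $k'<k+1$.*

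**Theorem 2.** *Fix $\kappa$ and $\rho<\rho_0$. At a sufficiently small fixed tolerance, no planner with guarantee $\rho$ has cost polynomial in $n$ and $L$, unless P = NP.*

All the lower bounds hold for equally likely, $C^\infty$, divergence-free currents.

### 2.3 The Planar Hamilton-Jacobi System

Write $F=F_1$. After division by a positive factor, the system of [1, Proposition 1] reads
$$\min_{|\mathbf e|=1}\Big\{\sum_ip_iF(\mathbf v_i(\mathbf x,T_i),\mathbf e)-\nabla u\cdot\mathbf e\Big\}=0,\qquad \nabla T_i\cdot\mathbf e^*=F(\mathbf v_i(\mathbf x,T_i),\mathbf e^*), \tag{4}$$
with $u=T_i=0$ at $\mathbf x_S$. Here $\mathbf e^*$ is the minimizer, and the proposed paths are its integral curves. A *classical solution* is continuous, and is $C^1$ and satisfies (4) away from $\mathbf x_S$.

**Theorem 3.** *(a) For every $\rho<\rho_0$ there are a smooth two-member ensemble and a target with the following properties. No path to $\mathbf x_E$ has all its initial segments optimal, and $u^1$ is not the first component of any classical solution of (4). Moreover, (4) has a classical solution whose path to $\mathbf x_E$ has mean time $u(\mathbf x_E)>\rho\,u^1(\mathbf x_E)$.*

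*(b) There is a smooth four-member ensemble for which (4) has two classical solutions, with different $u$, on a closed disc centered at $\mathbf x_S$. Both are $C^\infty$ away from $\mathbf x_S$. For both, all characteristics start at $\mathbf x_S$ and leave the disc transversally.*

**Remark 1.** Part (a) shows that the dynamic programming principle used in [1] fails for unsteady currents. Part (b) rules out a general uniqueness theorem for any notion of viscosity solution that admits classical solutions with outflow boundary. As in [1], the currents in Theorem 3 are not required to be incompressible.

## 3 Numerical Approximation

### 3.1 A Single Sweep for $k$ Members

We first treat members $1,\dots,k$ alone, by marching in an enlarged state space as in [10]. The point to be proved is that the mesh can be chosen independently of $L$.

Take $\delta$ rational, decreasing it if necessary. Let $h=\delta/(12c^2)$, and let $\Delta\le h\delta/72$ be the reciprocal of an integer. For $\mathbf x,\mathbf x'\in\Delta\mathbb Z^2$ with $0<|\mathbf x'-\mathbf x|\le2h$, put
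$$g_i(\mathbf x,\mathbf x',t)=t+F_{1-\delta/3}(\mathbf v_i(\mathbf x,t),\mathbf x'-\mathbf x).$$
By (1) and (F3), $g_i$ is nondecreasing in $t$. Let $G_i$ be any multiple of $\Delta$ in $[g_i,g_i+2\Delta]$.

**Algorithm 1.**

1. Start with the label $(\mathbf x_S,0,\dots,0)$.
2. Process labels $(\mathbf x,t_1,\dots,t_k)$ in increasing order of $t_1$. For each neighbor $\mathbf x'$, create the label at $\mathbf x'$ with times $G_i(\mathbf x,\mathbf x',t_i)$, and record its parent.
3. Among labels with the same $(\mathbf x,t_1,\dots,t_{k-1})$, keep one with the least $t_k$. Discard labels with a coordinate of modulus above $3c^2L$.
4. Return the least value $V$ of $\sum_{i\le k}p_it_i$ at $\mathbf x_E$, and the corresponding polygon $\gamma$.

**Proposition 4.** *For fixed $\kappa,k,\delta$, Algorithm 1 has cost $O(L^{k+1})$, and*
$$\sum_{i\le k}p_iT_i^1(\gamma)\le V\le\inf_{\gamma'}\sum_{i\le k}p_iT_i^{1-\delta}(\gamma').$$

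*Proof.* Each step increases $t_1$, so a label is never replaced after it is processed. There are $O(L^{k+1})$ table entries, each with boundedly many neighbors. Bucketing by $t_1$ gives the cost bound.

On a segment of length at most $2h$, entered at $(\mathbf x,t)$, the vehicle meets currents within $2h+2ch\le\delta/3$ of $\mathbf v_i(\mathbf x,t)$. By (F2), a vehicle of speed 1 leaves the segment by time $g_i$. Induction with (F4) gives the first inequality.

For the second, we may assume that $\gamma'$ is no worse than the straight line. Its length is then at most $2cL$, and its clocks are at most $2c^2L$. Cut it into pieces of equal length in $[h/2,h]$. Let $\mathbf x_j$ be a lattice point nearest to the $j$-th cut, and let $t_{i,j}$ be clock $i$ at that cut, at speed $1-\delta$.

Put $D=t_{i,j+1}-t_{i,j}\in[h/4,ch]$ and $\mathbf w=\mathbf v_i(\mathbf x_j,t_{i,j})$. On this piece the current is within $\delta/3$ of $\mathbf w$. Since $\delta D/3\ge6\Delta$,
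$$|\mathbf x_{j+1}-\mathbf x_j-(D-2\Delta)\mathbf w|\le(1-\tfrac{2\delta}3)D+4\Delta\le(1-\tfrac\delta3)(D-2\Delta).$$
Thus $g_i(\mathbf x_j,\mathbf x_{j+1},t_{i,j})+2\Delta\le t_{i,j+1}$. Steps with $\mathbf x_{j+1}=\mathbf x_j$ are skipped. By monotonicity of $g_i$ and induction, some processed label at $\mathbf x_j$ has $t_i\le t_{i,j}$ for all $i\le k$. At $\mathbf x_E$ this is the second inequality. ∎

**Remark 2.** The same argument lets us check a given polygon. Cut it into segments $\xi$ of length at most $2h$, and advance each clock by $F_{1+\delta/2}(\mathbf v_i(\mathbf x,t),\xi)$. By (F2) and (F4), the resulting mean lies between $\bar T^{1+\delta}(\gamma)$ and $\bar T^1(\gamma)$. The gap between $\delta/3$ and $\delta/2$ absorbs rounding. The cost per member is linear in the length plus the number of vertices.

### 3.2 Choosing the Members: Proof of Theorem 1(a)

Run Algorithm 1 for every $k$-element set $I$ of members. This gives a value $V_I$ and a path $\gamma_I$. Let $P_I=\sum_{i\in I}p_i$. By (F1), $\gamma_I$ has length at most $V_I/(\alpha P_I)$, so each member outside $I$ needs time at most $\rho_0V_I/P_I$. Hence
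$$\bar T^1(\gamma_I)\le\frac{V_I}{\Phi(P_I)},\qquad\Phi(P)=\frac P{P+(1-P)\rho_0}.$$
Return the path for which this bound is least. The function $\Phi$ is convex on $[0,1]$. Averaging uniformly over $I$ gives
$$\min_I\frac{V_I}{\Phi(P_I)}\le\frac{\mathbb E\,V_I}{\mathbb E\,\Phi(P_I)}\le\frac{(k/n)\,u^{1-\delta}(\mathbf x_E)}{\Phi(k/n)}=\rho_k\,u^{1-\delta}(\mathbf x_E).\qquad∎$$

## 4 Hard Examples

Let $S$ be the smooth nondecreasing step that is 0 on $(-\infty,0]$, 1 on $[1,\infty)$, and $e^{-1/z}/(e^{-1/z}+e^{-1/(1-z)})$ in between. Put $\Theta(z)=S(2-8|z|)$. Then $\Theta=1$ for $|z|\le\frac18$ and $\Theta=0$ for $|z|\ge\frac14$. In this section $\mathbf x=(x,y)$.

### 4.1 Simulating a Game by Ocean Currents

A *game* has $n$ players, $k$ moves, $M$ rows and $J$ rounds. The rounds are grouped into consecutive *blocks* of at most $B$ rounds. Each round is designated a gain round or a loss round. Each player has an integer *lead*, initially 0.

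A *play* selects a row $b\in\{0,\dots,M-1\}$ for each block and a move $\nu\in\{1,\dots,k\}$ for each round. A table, indexed by the player, round, row, move and the player's own lead, says whether that lead changes. If it does, it rises by 1 in a gain round and falls by 1 in a loss round. A player *wins* if its final lead is nonnegative.

**Proposition 5.** *Given $\kappa$, $k$ and $\epsilon>0$, there is a $\delta>0$ such that every game yields $n$ smooth divergence-free currents satisfying (1), and a length $L=O(J+MB)$, with these properties.*

*(a) If all players win in some play that uses a single row, then some path has $T_i^{1-\delta}\le(\alpha+\epsilon)L$ for all $i$.*

*(b) For every path to $\mathbf x_E$ there is a play such that $T_i^{1+\delta}\ge(\alpha-\epsilon)L$ for its winners and $T_i^{1+\delta}\ge(\beta-\epsilon)L$ for its losers.*

*The constants depend only on $\kappa,k,\epsilon$, and $L$ does not depend on the table. Once the rounds are listed, evaluating a current takes $O(1)$ table entries and time polynomial in $\log nL$.*

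*Proof.* We build lanes along which small eddies, called *trains*, travel at a fixed speed. A vehicle can keep up with a train but cannot overtake it. The number of its train therefore acts as a counter that is insensitive to $\delta$.

**Step 1: Constants.** Let $\mu>0$ be a small rational, fixed in Step 3, and let $K$ be a large integer, fixed in Step 6. Put
$$\eta=\frac{\mu}{(8k+1)(1+\mu)},\qquad\sigma=1-8k\eta,\qquad C=\lceil1/\eta\rceil,\qquad d_0=\frac1{8ck},$$
$$H=4B(C+1)+1,\qquad Y=MH,\qquad K_0=\lceil cY\rceil,\qquad W=K^2Y.$$
Since $1/(1+\mu)=\sigma-\eta$, for small $\delta$ and $s=1\pm\delta$ we have
$$-2\eta\le\frac1{s+\mu}-\sigma\le-\frac\eta2,\qquad\frac1s-\sigma\ge7k\eta. \tag{5}$$

**Step 2: The timetable.** Define a player's *lag* as $K_0$, plus the number of gain rounds so far, minus its lead. Each round increases the lag by 0 or 1. A player wins exactly when its final lag is at most $\ell^*$, which is $K_0$ plus the total number of gain rounds.

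Prepend $K_0$ rounds that increase a lag if and only if it is below $K_0$. The initial lags 0 and $K_0$ then give the same outcome. Append $(C+1)W$ rounds that increase a lag if and only if it exceeds $\ell^*$. Each added round is its own block.

Represent lag $\ell$ by the train number $m=2\ell$, and each round by two *columns*. In the first column, train $2\ell$ is *cancelled* for $(i,b,\nu)$ if row $b$ and move $\nu$ increase the lag $\ell$ of player $i$. In the second column, all odd trains are cancelled. The game is now reproduced by one rule: in each column, replace $m$ by $m+1$ if train $m$ is cancelled. No column cancels two consecutive trains.

Column $j\ge0$ occupies $jC\le x\le(j+1)C$. The last column ends at $x=X$, where $X=O(J+MB)$. Put $t^*=\sigma X+2\ell^*$. Then $t^*\le2X$ and $cY\le X$.

**Step 3: The trains.** Lane $(b,\nu)$ is the strip $|y-y_{b\nu}|\le d_0/4$, where $y_{b\nu}=bH+\nu d_0\in(0,Y)$. The lanes are disjoint. Define the phase $\varphi=t-\sigma x$ and the stream function
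$$\psi_i^0=\mu\sum_{b,\nu}A_{ib\nu}(x,t)\,(y-y_{b\nu})\,\Theta\Big(\frac{y-y_{b\nu}}{d_0}\Big),$$
$$A_{ib\nu}=\sum_{m\in\mathbb Z}\Theta(\varphi-m)\Big(1-\sum_jS(x-jC)\,S((j+1)C-x)\Big).$$
The inner sum runs over the columns in which train $m$ is cancelled for $(i,b,\nu)$. The current is $(\partial_y\psi_i^0,-\partial_x\psi_i^0)$. Its modulus is at most an absolute constant times $\mu$, and we fix $\mu$ so that this is at most $\kappa$.

Since $0\le A_{ib\nu}\le1$ and $z\Theta'(z)\le0$, the first component of the current is at most $\mu$. On the center line of a lane the current is $(\mu A_{ib\nu},0)$. It vanishes outside the lanes, and wherever $\varphi$ is within $\frac14$ of $\mathbb Z+\frac12$. Steps 4 and 5 use these currents.

**Step 4: A play gives a path.** Take a play with a single row $b$, started from train $2K_0$. The vehicle has speed $1-\delta$. It moves vertically to lane $(b,1)$, arriving with $\varphi\le cY\le2K_0$. At the start of each round it moves vertically to the lane of the chosen move, which takes time at most $ckd_0=\frac18$. It then follows the center line.

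We claim that $\varphi\le m$ at the end of each column, for each member and its current train number $m$. Let $m'\ge m$ be the number after the next column. The horizontal motion through that column begins with $\varphi\le m'+\frac18$, and train $m'$ is not cancelled there. By (5), $d\varphi/dx\le-\eta/2$ whenever $|\varphi-m'|\le\frac18$. Since $\eta C\ge1$, the column ends with $\varphi\le m'$.

Every winner therefore reaches $x=X$ by time $t^*$.

**Step 5: A path gives a play.** Take any path that reaches $x=X$, traversed at speed $1+\delta$. For $0\le x\le X$, let $(x,y(x))$ be its first point with abscissa $x$. Let $t_i(x)$ be clock $i$ there, and put $\varphi_i(x)=t_i(x)-\sigma x$. The function $y(x)$ is the same for all members.

The function $t_i$ is increasing, so its increments dominate the integral of its derivative. Where that derivative exists, it is at least $1/(1+\delta+v)$, with $v$ the first component of the current at $(x,y(x),t_i(x))$. By (5),
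$$\varphi_i(x')-\varphi_i(x)\ge7k\eta|E|-2\eta\,(x'-x-|E|), \tag{6}$$
where $E\subset[x,x']$ is the set on which this current vanishes. Thus $\varphi_i$ has no downward jumps, and it increases while it is within $\frac14$ of $\mathbb Z+\frac12$. So once $\varphi_i\ge m-\frac12$ for an integer $m$, this remains true.

We define a play, started from train 0, such that
$$\varphi_i\ge m_i-\tfrac12\quad\text{for every }i\text{ at the end of every block}, \tag{7}$$
where $m_i$ is the train number of player $i$. There are two cases for a block.

*The points $(x,y(x))$ over the block meet lanes of two different rows.* By (F1), the block takes time at least $(H-1)/2=2BC+2B$. Its width is at most $2BC$, so $\varphi_i$ grows by at least $2B$. Each $m_i$ grows by at most $2B$. Any choice of row and moves preserves (7).

*They meet lanes of at most one row.* Select that row $b$, or any row if no lane is met. In each column, by the pigeonhole principle, there is a $\nu$ such that $y(x)$ lies in no lane other than $(b,\nu)$ on a set of measure at least $C/k$. The move of a round is such a $\nu$ for its first column. Cancellations in its second column do not depend on $\nu$.

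Suppose that $\varphi_i\ge m-\frac12$ at the start of a column that cancels train $m$ for $(i,b,\nu)$. If $\varphi_i<m+\frac12$ at its end, then $\varphi_i\in[m-\frac12,m+\frac12)$ throughout the column. Hence $|E|\ge C/k-2$. By (6), $\varphi_i$ grows by at least $5\eta C-14k\eta>1$, a contradiction. So the inequality in (7) is preserved column by column.

Now consider a loser of this play. At $x=X-2CW$, which is $W$ rounds before the end, its lag exceeds $\ell^*+CW$. By (7), $t_i(X-2CW)>t^*$. At time $t^*$ every loser therefore has $x<X-2CW$.

**Step 6: The final stretch.** Put $z=x-X-(t-t^*-1)$ and
$$\psi^1=\kappa'\Big[-y+2\,S\Big(1+\frac zW\Big)\,KY\tanh\frac y{KY}\Big].$$
The first component of this current has modulus at most $\kappa'$, and the second is $O(1/K)$. Choose a rational $\kappa'=\kappa-O(1/K)$ so that its modulus is at most $\kappa$. The stream function of member $i$ is
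$$\psi_i=(1-S(t-t^*))\,\psi_i^0+S(t-t^*)\,\psi^1,$$
and the target is at distance $L=KX$. Nothing has changed before time $t^*$, so the conclusions of Steps 4 and 5 still hold. We take $K$ large and then $\delta$ small.

At time $t^*+1$ a loser has $z\le-2CW+2\le-W$. In the region $z\le-W$ the current is $(-\kappa',0)$, so $\dot z\le\delta-\kappa'<0$ and the loser stays there. Its travel time is at least $(L-X)/(1+\delta-\kappa')$. Every member needs at least $L/(1+\delta+\kappa)$. This proves (b).

Continue the path of Step 4 horizontally to $x=L$, and then vertically to the target. At time $t^*+1$ every winner has $z\ge0$. For $z\ge0$ and $|y|\le Y$ the current is horizontal and at least $\kappa''=\kappa'(1-2/K^2)$. The winner therefore stays in this region along the horizontal part, and arrives by time $t^*+1+L/(1-\delta+\kappa'')+cY$. Since $t^*+1+cY\le4L/K$, this proves (a).

The first derivatives of the currents are bounded independently of the game, so a dilation by a fixed integer gives (1). At each point only one lane, one train and one column contribute. This gives the claim about evaluation. ∎

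### 4.2 Example 1: Fixed Ensemble Size

We prove Theorem 1(b) by encoding a search problem. We are given predicates $P_\nu(l,z,a,b)$ for $1\le\nu\le k$ and $1\le l\le d$. A *solution* consists of $a,b\in\{0,\dots,M-1\}$ and nonnegative integers $z_1,\dots,z_k$ with sum $kM$, such that for each $l$ at least one $P_\nu(l,z_\nu,a,b)$ is true.

**Proposition 6.** *For fixed $k\le n$ there is a game with $n$ players, $k$ moves, $M$ rows, $B=d+2$ and $J=O(Md)$ with the following properties. If a solution exists, all players win in a play with a single row. Otherwise every play has at most $k-1$ winners. Each table entry depends on at most one predicate value.*

*Proof.* Negative leads never change. The game has one stage for each $k$-element set of players. In that stage, number these players $1,\dots,k$ and leave the others unchanged. Outside phase 3, each round is its own block.

1. *Load.* There are $kM$ gain rounds, in which move $\nu$ gives one unit to player $\nu$.
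2. *Triple.* For $z=kM,\dots,1$ there are two gain rounds, in which player $k$ gains if its lead is at least $z$. This triples a nonnegative lead. We write that lead as $3z_k+f$, and call $f\in\{0,1,2\}$ the *flag*.
3. *Test.* For each $a$ there is a block of $d+2$ rounds. Its first round raises flag 0 to 1, and its last round raises flag 1 to 2. Between them are loss rounds $l=1,\dots,d$. Under move $\nu<k$, player $\nu$ with lead $\lambda$ loses a unit unless $P_\nu(l,\lambda,a,b)$ holds. Under move $k$, flag 1 drops to 0 unless $P_k(l,z_k,a,b)$ holds.
4. *Divide.* For $z=0,\dots,kM$ there are two loss rounds, in which player $k$ loses a unit if its lead is at least $z$. This sends a lead $\lambda\ge0$ to $\lfloor(\lambda-2)/3\rfloor$. The result is $z_k$ for flag 2 and $z_k-1$ for flag 0.
5. *Unload.* There are $kM$ loss rounds, in which move $\nu$ takes one unit from player $\nu$.
6. *Reset.* There are $kM$ loss rounds, in which every positive lead decreases.

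After each stage, all leads are 0 or $-1$.

Given a solution, use row $b$ throughout. In each stage, load $z_1,\dots,z_k$. In block $a$, choose for each $l$ a move whose predicate holds. In the other test blocks, choose move $k$. Then unload $z_1,\dots,z_k$. All leads return to 0.

Conversely, suppose that $k$ players win, and consider their stage. Their leads are never negative. Phase 1 therefore produces leads $z_\nu$ with sum $kM$, and phase 5 removes $kM$ units. So the sum before phase 5 is at least $kM$. It follows that no player $\nu<k$ lost a unit in phase 3, and that the flag reached 2. In the block where it reached 2, every $l$ was certified by the chosen move. That block and its row give a solution. ∎

*Proof of Theorem 1(b).* Choose $\epsilon$ with $\rho(\alpha+\epsilon)<\rho_{k-1}\alpha-\epsilon$. Apply Propositions 5 and 6 with $p_i=1/n$. A planner for a smaller tolerance also satisfies (3) for the $\delta$ of Proposition 5.

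If a solution exists, the planner's path has $\bar T^1\le\rho(\alpha+\epsilon)L$, and hence length at most $2\rho(\alpha+\epsilon)L$. Otherwise every path has
$$\bar T^{1+\delta}\ge\Big(\frac{(k-1)\alpha+(n-k+1)\beta}n-\epsilon\Big)L=(\rho_{k-1}\alpha-\epsilon)L.$$
By Remark 2, we can decide whether a solution exists in $O(\text{cost}+L)$ operations and evaluations. Here $L=O(Md)$.

For $k\le2$, take $d=1$ and let $P_\nu$ be false for $\nu<k$. Existence of a solution is then the disjunction of at least $M^{k+1}$ arbitrary values $P_k(1,z_k,a,b)$. When all are false, a correct algorithm must read them all. Each evaluation reads $O(1)$ of them, so the cost is $\Omega(L^{k+1})$.

For general $k$, take a $q$-SAT formula with $N$ variables and $d=O(N^q)$ clauses. Put $M=2^{\lceil N/(k+1)\rceil}$, and split the variables into $k+1$ groups of size at most $\log_2M$. For $\nu<k$, let $z_\nu\bmod M$ encode an assignment of group $\nu$. Let $a$ and $b$ encode assignments of the last two groups.

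For $\nu<k$, let $P_\nu$ say that group $\nu$ satisfies clause $l$. Let $P_k$ say that one of the last two groups does. A solution exists exactly when the formula is satisfiable, since $z_k$ can complete the sum to $kM$. A planner of cost $O(L^{k'})$, with $1\le k'<k+1$, would decide $q$-SAT in time $2^{k'N/(k+1)}\operatorname{poly}(N)$ for every $q$. This contradicts SETH. ∎

### 4.3 Example 2: Large Ensembles

*Proof of Theorem 2.* By the PCP theorem [18], there is a $\vartheta<1$ for which it is NP-hard to distinguish satisfiable 3-SAT formulas from those in which no assignment satisfies more than a fraction $\vartheta$ of the clauses. Choose an integer $R$ and $\epsilon>0$ with $\rho(\alpha+\epsilon)<(1-\vartheta^R)\beta-\epsilon$.

Take one equally likely player for each $R$-tuple of clauses. The game has two moves, $M=B=1$, and $R$ stages. Stage $l$ has one gain round per variable, whose move is a truth value. A player with lead 0 gains if that value satisfies its $l$-th clause. The stage ends with a round in which every nonnegative lead falls by 1.

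A player wins exactly when, for every $l$, the assignment of stage $l$ satisfies its $l$-th clause. So all players can win if the formula is satisfiable. In the other case at most a fraction $\vartheta^R$ can win. Both $n$ and $L$ are polynomial in the size of the formula, and $\delta$ is independent of it. Proposition 5 and Remark 2 separate the two cases. ∎

## 5 Examples for the Planar System

We use polar coordinates $(r,\phi)$ and write $\mathbf X=\mathbf e_r+r\theta\,\mathbf e_\phi$ for the direction of slope $d\phi/dr=\theta$. Suppose that $u=\sum p_iT_i$ and $\mathbf w_i=\mathbf v_i(\mathbf x,T_i)$ satisfy
$$\mathbf X\cdot\nabla T_i=F(\mathbf w_i,\mathbf X),\qquad\partial_\phi u=\sum_ip_i\,\partial_\theta F(\mathbf w_i,\mathbf X). \tag{8}$$
Euler's identity then gives $\nabla u=\sum p_i\nabla_\xi F(\mathbf w_i,\mathbf X)$. By convexity, (4) holds with $\mathbf e^*=\mathbf X/|\mathbf X|$. The minimizer in (4) is unique, because $F$ is strictly convex along lines that miss the origin.

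For $r\ge1$ and $|q|\le\kappa$, define the cross current
$$\mathbf w(r,q)=(1-\cos\vartheta)\,\mathbf e_r+\sin\vartheta\,\mathbf e_\phi,\qquad\vartheta=\arctan(q/r).$$
Its modulus is at most $|q|$. The vector $\mathbf e_r-\mathbf w$ has length 1, so $F(\mathbf w,\mathbf e_r)=1$ and $\nabla_\xi F(\mathbf w,\mathbf e_r)=\mathbf e_r-\tan\vartheta\,\mathbf e_\phi$. Hence
$$f(r,q,\theta):=F(\mathbf w(r,q),\mathbf X)=1-q\theta+\theta^2g(r,q,\theta), \tag{9}$$
where $g$ is smooth and $g(r,0,0)=r^2/2$. In particular,
$$u=T_i=r,\ \ \theta=0\ \text{ solves (8) whenever }\ \mathbf v_i(\mathbf x,r)=\mathbf w(r,q_i(\mathbf x))\ \text{ and }\ \textstyle\sum p_iq_i=0. \tag{10}$$

### 5.1 Example 3: A Classical Solution Far from the Optimum

*Proof of Theorem 3(a).* Take $b\in C_c^\infty(0,1)$ with $0\le b\le\kappa$ and $b_0=\int b>0$. Two equally likely currents vanish for $r\le1$, and are
$$\mathbf v_\pm=\begin{cases}\mathbf w(r,\pm b(r-1)),&1\le r\le2,\\ \mp b(r-2)\tanh(t-r)\,\mathbf e_r,&2\le r\le3,\\ \mathbf w(r,\mp b(r-3)),&3\le r\le4.\end{cases}$$
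By (10), $u=T_\pm=r$ solves (4) for $r\le4$, and its paths are rays.

Consider instead a ray up to $r=1$, followed by the spiral $\theta=\epsilon$. Put $\tau_\pm=t_\pm-r$. To first order in $\epsilon$, the derivative $d\tau_\pm/dr$ on the three annuli is $\mp b\epsilon$, $\pm b\tau_\pm$ and $\pm b\epsilon$, respectively. Therefore
$$\tau_\pm(4)=\pm\epsilon b_0(1-e^{\pm b_0})+O(\epsilon^2).$$
Both values are negative for small $\epsilon>0$. Fix $\epsilon$ and $\epsilon_0>0$ with $\tau_\pm(4)\le-\epsilon_0$.

For $r\ge4$, extend $u=T_\pm$ by $u'(r)=1/(1-\kappa S(r-4))$, and set
$$\mathbf v_\pm=\kappa S(r-4)\Big[2S\Big(\frac{u(r)-t}{\epsilon_0}\Big)-1\Big]\mathbf e_r.$$
On the surface $t=u(r)$ this current is $-\kappa S(r-4)\mathbf e_r$, so (8) continues to hold with $\theta=0$. Thus $u(\mathbf x_E)\ge\beta(L-5)$.

The spiral, continued radially, stays at least $\epsilon_0$ ahead of that surface and meets the current $+\kappa S(r-4)\mathbf e_r$. By rotational symmetry we can make it end at $\mathbf x_E$. So $u^1(\mathbf x_E)\le5+\alpha L$, and the ratio exceeds $\rho$ for large $L$.

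Next suppose that a path to $\mathbf x_E$ has all its initial segments optimal. The function $u^1$ is radial and strictly increasing in $r$, so $r$ increases along the path. Comparison with rays shows that the mean clock $\bar t$ satisfies $\bar t\le r$ for $r\le4$.

In the regions $r\le2$ and $3\le r\le4$ the currents are steady. There (4) gives $d\bar t\ge dr$, with equality only for radial motion. The path is therefore radial up to $r=2$, where $t_\pm=2$. In the middle annulus $|\mathbf v_\pm|\le|t_\pm-r|$, so $d(t_\pm-r)\ge-|t_\pm-r|\,dt_\pm$. Gronwall's inequality gives $t_\pm\ge r$ there. Hence $\bar t\ge4$ at $r=4$, whereas the spiral shows that $u^1<4$ on that circle. This is a contradiction.

If $u^1$ belonged to a classical solution, then $\mathbf e^*$ would be continuous. Along a backward integral curve from $\mathbf x_E$, the function $u^1$ would decrease at rate at least $\frac12$, so the curve would reach $\mathbf x_S$. By (4), its clocks would be the $T_i$ and their mean would be $u^1$. All its initial segments would then be optimal, which we have excluded.

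The first derivatives of the currents are bounded, so a dilation gives (1). ∎

### 5.2 Example 4: Two Classical Solutions

*Proof of Theorem 3(b).* Let $p_i=\frac14$. One solution will be $T_i=r$, and the other will be $T_i=r+\tau_i$. We first construct $\tau=(\tau_1,\dots,\tau_4)$ from a cascade of waves accumulating at $r=1$. We then choose currents that fit both solutions.

**Step 1: The cascade.** Let $\Pi(\lambda)=(\lambda^2-1)(\lambda^2-4)$. For large $j$, let $\lambda_j$ be the root of $\Pi(\lambda)=-\mathrm i2^j$ with $\lambda_j\sim2^{j/4}e^{-\mathrm i\pi/8}$. Put
$$r_j=1+\frac1j,\qquad\epsilon_j=\frac{j^2}{\operatorname{Re}\lambda_j},\qquad d_j=\exp\Big(-\frac14\sum_{l=1}^{j-1}l^2\Big).$$
We use only $j\ge j_0$, with $j_0$ large. On the annulus $r_{j+1}\le r\le r_j$, define
$$s=S\Big(\frac{r_j-r}{r_j-r_{j+1}}\Big),\qquad D=\frac{(-1)^j}{\epsilon_j}\partial_s,\qquad\omega=(-1)^j\epsilon_j\frac{ds}{dr}.$$
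Thus $\partial_r=\omega D$ on functions of $(s,\phi)$. Set
$$E=d_j\,e^{\mathrm i2^j\phi-\lambda_j\epsilon_js},\qquad E'=d_{j+1}\,e^{\mathrm i2^{j+1}\phi-\lambda_{j+1}\epsilon_j(1-s)},$$
$$U=\operatorname{Re}\big[S(8-8s)E+S(8s)E'\big].$$
Both waves are annihilated by $\partial_\phi+\Pi(D)$. At $r_{j+1}$, the wave $E'$ of annulus $j$ and the wave $E$ of annulus $j+1$ have the same value and the same eigenvalue under $D$. All derivatives of $s$ vanish there. So $\omega$ and every $D^lU$ are smooth for $1<r\le r_{j_0}$.

Let $\mathcal A=\max(|E|,|E'|)$ and $\eta_j=e^{-j^2/4}$, so that $\mathcal A\le d_j\le\eta_j$. We write $h=\mathcal O(a)$ if $h$ and each of its $(r,\phi)$-derivatives is bounded on annulus $j$ by $2^{Cj}a$, with $C$ depending only on the order of the derivative.

For large $j$ we have $j^2\le\epsilon_j\operatorname{Re}\lambda_{j+1}\le2j^2$. Hence $\log|E'/E|\le-j^2$ for $s\le\frac18$, and $\log|E'/E|\ge\frac38j^2$ for $s\ge\frac78$. A cutoff therefore acts only on a wave of modulus at most $\eta_j\mathcal A$. For $0\le l\le4$ this gives
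$$D^lU=\operatorname{Re}D^l(E+E')+\mathcal O(\eta_j\mathcal A),\qquad\partial_\phi U+\Pi(D)U=\mathcal O(\eta_j\mathcal A). \tag{11}$$

**Step 2: The clocks.** Let $a_1,\dots,a_4$ be the roots of $\Pi$, and let $b_i=1/\Pi'(a_i)$. Then $\sum b_i=0$, and the Lagrange polynomials $\Lambda_i(\lambda)=b_i\Pi(\lambda)/(\lambda-a_i)$ sum to 1. Put $\tau_i=4\Lambda_i(D)U$, so that $\sum p_i\tau_i=U$.

The functions $U,DU,D^2U,D^3U$ are fixed linear combinations of the $\tau_i$. The eigenvalues of $D$ on $E,\bar E,E',\bar E'$ have modulus at most $2^j$ and are at least 1 apart. Inverting their Vandermonde matrix in (11) gives
$$|\tau|\ge2^{-Cj}\mathcal A,\qquad\text{and so}\qquad|\tau|^{-2}=\mathcal O(\mathcal A^{-2}). \tag{12}$$

The function $\omega$ and all its derivatives tend to 0 as $r\downarrow1$, since $\epsilon_j$ decays exponentially. By the implicit function theorem there is a smooth $m(r)$, close to $r^2$, with
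$$m=\tfrac12\sum_ig(r,q_i^0,0),\qquad q_i^0:=4b_i\omega m.$$
Define the slope $\theta=-\Pi(D)U/m$. Then $\tau_i,\theta=\mathcal O(\mathcal A)$. The identity $(D-a_i)\tau_i=4b_i\Pi(D)U$ gives $\partial_r\tau_i=a_i\omega\tau_i-q_i^0\theta$. By (9), for every small $q$,
$$\mathbf X\cdot\nabla(r+\tau_i)-f(r,q,\theta)=a_i\omega\tau_i+\theta\,h_i(q), \tag{13}$$
where $h_i(q)=q-q_i^0+\partial_\phi\tau_i-\theta g(r,q,\theta)$.

**Step 3: Making the errors multiples of $\tau_i$.** Since $\partial_qh_i$ is close to 1, the function $h_i$ has a smooth root $Q_i=q_i^0+\mathcal O(\mathcal A)$. The sum $\Sigma=\sum Q_i$ is $\mathcal O(\mathcal A)$. Put
$$q_i=Q_i-\Sigma\,\tau_i^2/|\tau|^2.$$
Then $\sum q_i=0$ and $q_i=q_i^0+\mathcal O(\mathcal A)$. Also $h_i(q_i)=\mathcal O(1)\,\Sigma\,\tau_i^2/|\tau|^2$. By (12) and (13),
$$\mathbf X\cdot\nabla(r+\tau_i)=f(r,q_i,\theta)+A_i\tau_i,\qquad A_i=a_i\omega+\mathcal O(\mathcal A). \tag{14}$$

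By (9) and the choice of $m$, we have $\sum_i\partial_\theta f(r,q_i,\theta)=4m\theta+\mathcal O(\mathcal A^2)$. So (11) gives
$$R:=4\partial_\phi U-\sum_i\partial_\theta f(r,q_i,\theta)=\mathcal O(\eta_j\mathcal A).$$
With $B_i=R\tau_i/|\tau|^2=\mathcal O(\eta_j)$, we obtain
$$\partial_\phi U=\tfrac14\sum_i\big(\partial_\theta f(r,q_i,\theta)+B_i\tau_i\big). \tag{15}$$
The functions $\tau_i,\theta,q_i,A_i,B_i$ tend to 0 with all their derivatives as $r\downarrow1$. They extend smoothly by zero to $r\le1$.

**Step 4: The currents.** Near $\mathbf w=0$, the two numbers $F(\mathbf w,\mathbf X)$ and $\partial_\theta F(\mathbf w,\mathbf X)$ are smooth coordinates for $\mathbf w$. Indeed, they determine $\mathbf n=\nabla_\xi F(\mathbf w,\mathbf X)$, and $\mathbf w=\mathbf X/(\mathbf n\cdot\mathbf X)-\mathbf n/|\mathbf n|$.

Let $\hat{\mathbf w}_i$ have the coordinates $f+A_i\tau_i$ and $\partial_\theta f+B_i\tau_i$, with $f$ evaluated at $(r,q_i,\theta)$. By Taylor's formula,
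$$\hat{\mathbf w}_i=\mathbf w(r,q_i)+\tau_i\mathbf Z_i,$$
where $\mathbf Z_i$ is smooth and vanishes for $r\le1$. Define $\mathbf v_i=0$ for $r\le1$, and otherwise
$$\mathbf v_i(\mathbf x,t)=\mathbf w(r,q_i)+(t-r)\,\Theta(t-r)\,\mathbf Z_i.$$
Cut these currents off across annulus $j_0$. For large $j_0$ they satisfy (1), and $|\tau_i|\le\frac18$.

Consider the disc $r\le r_{j_0+1}$. There $\mathbf v_i(\mathbf x,r)=\mathbf w(r,q_i)$, so $u=T_i=r$ is a solution by (10). Also $\mathbf v_i(\mathbf x,r+\tau_i)=\hat{\mathbf w}_i$. Equations (14) and (15) are therefore exactly (8) for $T_i=r+\tau_i$ and $u=r+U$. The function $U$ is not identically zero. For both solutions, $r$ increases along characteristics at a positive rate. ∎

## 6 Conclusion

We determined how the worst-case cost of mean-time path planning grows with mission length, at a small fixed speed tolerance. Under SETH, each forecast raises the exponent by one, and every reduction of the exponent costs as much accuracy as discarding forecasts. The step from one forecast to two needs no hypothesis. We also showed that the planar system of [1] can have classical solutions that are far from optimal, and can have more than one classical solution.

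The hard ensembles are artificial, and their constants are large. Our results do not say that the planar system performs badly on operational forecasts. It would be useful to find checkable conditions under which it is accurate. Two other questions remain: the sharp dependence of the cost on $\delta$ when $L$ is fixed, and whether non-uniqueness already occurs with two forecasts.
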